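\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\id}{Id}

\title{Accelerating ADMM for monotone operators requires dynamic step sizes: exact rates and a log-star law}
\author{Claude}
\date{Autonomous unpublished manuscript}

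\begin{document}
\maketitle

\noindent\textbf{Abstract.} For monotone inclusions $0\in Ax+L^*B(Lx)$ with $A$ strongly monotone, ADMM and primal-dual methods reach the rate $\mathcal O(1/n)$ for the iterates by increasing their penalty parameter. In convex minimization the same rate is available with momentum and a constant penalty. We prove that for monotone operators the dynamic step sizes cannot be replaced. A scalar recursion in the penalties bounds from below the error of every deterministic method, even one that chooses its step sizes and metrics adaptively. An explicit scheme of ADMM type attains this bound exactly for every nondecreasing sequence of penalties. With bounded penalties the optimal rate is of order $n^{-1/2}$, already for quadratic games. With $K$ distinct penalties of any size, which in practice means $K$ matrix factorizations, it is of order $\sqrt{\log^{(K)}n}\,/\,n$, where $\log^{(K)}$ is the $K$-fold iterated logarithm. Hence $\log^*n-\mathcal O(1)$ distinct penalties are necessary and sufficient for full acceleration.

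\section{Introduction and preliminaries}\label{sec1}

Consider the monotone inclusion
\begin{equation}\label{incl}
\mbox{find } x\in\HH \mbox{ such that } 0\in Ax+L^*B(Lx),
\end{equation}
in which $A$ and $B$ are maximally monotone operators on real Hilbert spaces $\HH$ and $\GG$, the operator $A$ is strongly monotone, and $L:\HH\to\GG$ is linear and continuous. For $A=\partial f$ and $B=\partial g$ this is the optimality condition for minimizing $f+g\circ L$. Operators which are not subdifferentials arise from saddle point and equilibrium problems.

ADMM and the primal-dual splitting methods treat \eqref{incl} through subproblems of the form $(M+A)^{-1}w$ and $(M+B)^{-1}w$. In the classical ADMM the two metrics $M$ are $\sigma L^*L$ and $\sigma\id$, where $\sigma>0$ is the {\it penalty parameter}, which is also the dual step size. For constant $\sigma$, averages of the iterates approach the solution at the rate $\mathcal O(n^{-1/2})$ (see \cite{dy-reg}). Two ways of improving this to $\mathcal O(1/n)$ are known.

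The first one uses {\it dynamic step sizes}: the penalty grows linearly with the iteration counter. It was introduced by Chambolle and Pock \cite{cp} and carried over to monotone inclusions in \cite{bchh,dy-three}. Bo\c t and Csetnek \cite[Section 3]{bc} combined it with variable metrics in an ADMM scheme for monotone operators, and their work is our starting point. The second one uses {\it momentum} and keeps the penalty constant. For convex minimization it was developed by Beck and Teboulle \cite{bt} and by Goldstein, O'Donoghue, Setzer and Baraniuk \cite{gosb}. The difference matters in practice. When an operator is affine, its subproblem is a linear system, and a factorization can be reused only as long as the metric stays the same \cite{boyd,osqp}.

Momentum and anchoring have since been extended to monotone operators, where they accelerate the decay of residuals with constant step sizes \cite{kim,lieder,bn,syzz}. One may therefore expect that the dynamic step sizes of \cite{bc} can be avoided as well. The lower bounds known to us do not decide this. Those of Park and Ryu \cite{pr} and of Jia, Shehu and Yao \cite{jsy} concern one resolvent or one fixed point map. Those of Woodworth and Srebro \cite{ws} and of Ouyang and Xu \cite{ox} use convex minimization problems, for which momentum does work. Chari, Jang, Ryu and A\c c\i kme\c se \cite{cjra} found the optimal order and leading constant for $L=\id$ when the step sizes are unrestricted. The tight analyses in \cite{rtbg,brt} concern particular stationary algorithms.

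In this paper we determine what can be achieved with any given penalties. Normalize $\|L\|$ and the modulus of $A$ to $1$, and measure the distance to the solution in units of the initial distance to a dual solution. To the penalties $\sigma_1,\sigma_2,\dots$ used in the subproblems of $B$ we associate the numbers
\begin{equation}\label{rec}
E_0=1,\qquad E_k=\Phi_{\sigma_k}(E_{k-1}),\qquad \Phi_\sigma(t):=t+\frac{4\sigma t}{\max\{t,(\sigma-1)^2\}}.
\end{equation}
Our results are the following.
\begin{itemize}
\item[(a)] Every deterministic method has, on some instance, an error of at least $E_n^{-1/2}$ after $n$ steps, where $E_n$ is computed from the penalties it chooses on that instance. The method may use arbitrary metrics and need not form its iterates by linear combinations (Theorem \ref{th-low}). An explicit scheme of ADMM type attains this value for every nondecreasing sequence of penalties (Theorem \ref{th-up}).
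\item[(b)] With penalties bounded by $\bar\sigma$, the optimal error is asymptotic to $(4\bar\sigma n)^{-1/2}$ (Theorem \ref{th-size}). Thus momentum, anchoring, restarts, Anderson extrapolation and bounded variable metrics all fail to improve the order of the plain averaged method. This separates convex minimization from convex-concave games.
\item[(c)] With at most $K$ distinct penalties, the optimal error is of order $\sqrt{\log^{(K)}n}\,/\,n$, uniformly in $n$ and $K$, and for fixed $K$ we find the sharp constant (Theorems \ref{th-K} and \ref{th-sharp}). So even if $n$ is known in advance, no fixed number of factorizations gives the rate $\mathcal O(1/n)$, whereas $\log^*n$ of them do.
\end{itemize}
The lower bounds use a resisting oracle in the tradition of Nemirovsky \cite{nem}. The usual argument rotates one fixed hard instance. Here the operator itself is assembled in response to the penalties that the method selects.

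We close this section with notation and standard facts, for which we refer to \cite{bauschke}. An operator $T:\HH\rightrightarrows\HH$ is $\gamma$-strongly monotone if $\langle x-x',u-u'\rangle\ge\gamma\|x-x'\|^2$ whenever $u\in Tx$ and $u'\in Tx'$, and monotone if this holds with $\gamma=0$. Every monotone operator has a maximally monotone extension. By Minty's theorem, a monotone $T$ is maximal if and only if $\id+T$ is onto. Let $\mathcal P(\HH)$ be the set of continuous self-adjoint operators $M$ with $M\succcurlyeq\alpha\id$ for some $\alpha>0$. If $T$ is maximally monotone and $\gamma$-strongly monotone, with $\gamma\ge0$, and if $M+\gamma\id\in\mathcal P(\HH)$, then $(M+T)^{-1}$ is single-valued and defined everywhere. The normal cone of a closed subspace $V$ is given by $N_Vx=V^\perp$ for $x\in V$ and $N_Vx=\emptyset$ otherwise.

We write $\lg t:=\max\{1,\log_2t\}$. The $K$-fold iterates of $\lg$ and $\ln$ are $\lg^{(K)}$ and $\ln^{(K)}$, and $\log^*n:=\min\{K\ge0:\lg^{(K)}n=1\}$. The symbol $\sim$ means that the quotient of the two sides tends to $1$.

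\section{An ADMM scheme for arbitrary penalty parameters}\label{sec2}

In this section we construct a method whose error is governed by the recursion \eqref{rec}.

\subsection{The problem, the algorithm and special cases}

\begin{problem}\label{pr}
Let $A:\HH\rightrightarrows\HH$ be maximally monotone and $1$-strongly monotone, let $B:\GG\rightrightarrows\GG$ be maximally monotone, and let $L:\HH\to\GG$ be linear with $\|L\|\le1$. Assume that there is a primal-dual solution, that is, a pair $(x^*,y^*)$ with
\begin{equation}\label{kkt}
-L^*y^*\in Ax^*\quad\mbox{and}\quad y^*\in B(Lx^*).
\end{equation}
The task is to approximate $x^*$, which is the unique solution of \eqref{incl}.
\end{problem}

\begin{remark}\label{rem-norm}
The normalization loses no generality. Suppose that $A$ is $\gamma$-strongly monotone, that $\|L\|\le\ell$, and that $y^0$ is a dual starting point. The operators $\gamma^{-1}(A+L^*y^0)$, $z\mapsto\ell\gamma^{-1}(B(\ell z)-y^0)$ and $\ell^{-1}L$ form an instance of Problem \ref{pr} with the same $x^*$. In all estimates below, $\|y^*\|$ then stands for $\ell\|y^*-y^0\|/\gamma$, and the penalty $\sigma$ corresponds to the penalty $\gamma\sigma/\ell^2$ for the original operator $B$.
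\end{remark}

Let $(\sigma_k)_{k\ge1}$ be positive numbers, let $E_k$ be given by \eqref{rec}, and put $e_k:=\sqrt{E_k}$. We call step $k$ {\it short} if $\sigma_k\le1+e_{k-1}$ and {\it long} otherwise. Since $e_{k-1}\ge1$, the recursion reads
\begin{equation}\label{rec2}
E_k=E_{k-1}+4\sigma_k\quad\mbox{(short step)},\qquad e_k=\frac{\sigma_k+1}{\sigma_k-1}\,e_{k-1}\quad\mbox{(long step)}.
\end{equation}

\begin{lemma}\label{lem-rec}
(i) For all $k\ge1$ we have $e_k\le2k+1$ and $0<E_k-E_{k-1}\le4\min\{\sigma_k,2k\}$.

(ii) For every finite nonempty set $\Sigma\subset(0,+\infty)$, the maximum of $E_n$ over $(\sigma_1,\dots,\sigma_n)\in\Sigma^n$ is attained by a nondecreasing sequence.
\end{lemma}

\begin{proof}
(i) Both cases of \eqref{rec2} give $e_k\le e_{k-1}+2$. Hence $e_k\le2k+1$ and $E_k-E_{k-1}\le4(e_{k-1}+1)\le8k$. The remaining inequalities are clear from \eqref{rec}.

(ii) Each $\Phi_\sigma$ is increasing. By induction, the maximum is therefore attained if at every step we take the largest $\sigma\in\Sigma$ that maximizes $\Phi_\sigma(E_{k-1})$. For $\sigma<\sigma'$ and $t\ge1$ the quotient
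$$\frac{\Phi_{\sigma'}(t)-t}{\Phi_\sigma(t)-t}=\frac{\sigma'}{\sigma}\cdot\frac{\max\{t,(\sigma-1)_+^2\}}{\max\{t,(\sigma'-1)_+^2\}}$$
is nondecreasing in $t$. So once $\sigma'$ is at least as good as $\sigma$, it remains so at all later steps, and the selected sequence is nondecreasing.
\end{proof}

To handle $L$ we extend it to an isometry, following O'Connor and Vandenberghe \cite{ov}. We equip $\GG\times\HH$ with the positive semidefinite form
$$\langle(z,x),(z',x')\rangle:=\langle z,z'\rangle+\langle x,(\id-L^*L)x'\rangle$$
and its seminorm, and we set
$$\bL x:=(Lx,x),\qquad \bL^*(z,x):=x+L^*(z-Lx),\qquad \bB(z,x):=Bz\times\{0\}.$$
Then $\langle\bL x,\bz\rangle=\langle x,\bL^*\bz\rangle$ and $\bL^*\bL=\id$, whence $\|\bL x\|=\|x\|$ and $\|\bL^*\bz\|\le\|\bz\|$. The operator $\bB$ is monotone, and $(\sigma\id+\bB)^{-1}(w,w')=((\sigma\id+B)^{-1}w,w'/\sigma)$.

The coefficients of the algorithm are $\beta_0:=1$ and, for $k\ge1$,
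$$\theta_k:=\frac{E_{k-1}}{\max\{E_{k-1},(\sigma_k-1)^2\}},\quad \alpha_k:=\theta_k(\sigma_k-1),\quad \beta_k:=\theta_k(\sigma_k+1),\quad \lambda_k:=\frac{\alpha_k+\beta_{k-1}}{\alpha_k+e_{k-1}}.$$
Notice that $0<\theta_k\le1$, $\alpha_k>-1$ and
\begin{equation}\label{mu}
\mu_k:=E_{k-1}-\theta_k(\sigma_k-1)^2=E_k-\theta_k(\sigma_k+1)^2\ge0.
\end{equation}
In particular $\beta_k\le e_k$ for all $k\ge0$. A short step has $\theta_k=1$, and a long step has $\mu_k=0$.

\begin{algorithm}\label{alg}
Let $\bs^0=\by^0=0\in\GG\times\HH$. For $k\ge1$ compute
\begin{align*}
x^k&=\big((e_{k-1}-1)\id+A\big)^{-1}\bL^*\big((e_{k-1}-1)\bs^{k-1}-\by^{k-1}\big),\\
\tilde\bs^k&=\bs^{k-1}+\lambda_k(\bL x^k-\bs^{k-1}),\\
\tilde\by^k&=\by^{k-1}+\lambda_k(e_{k-1}-1)(\bL x^k-\bs^{k-1}),\\
\bz^k&=(\sigma_k\id+\bB)^{-1}(\tilde\by^k+\sigma_k\tilde\bs^k),\qquad \bg^k=\bz^k-\tilde\bs^k,\\
(\bs^k,\by^k)&=(\tilde\bs^k,\tilde\by^k)+\begin{cases}(0,-2\sigma_k\bg^k)&\mbox{if step $k$ is short},\\[2pt] \frac{2\sigma_k}{\sigma_k+1}(\bg^k,-\bg^k)&\mbox{if step $k$ is long}.\end{cases}
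\end{align*}
After $n$ subproblems of $B$ the output is
$$\hat x^n=\Big(1-\frac{\beta_n}{e_n}\Big)\bL^*\bs^n+\frac{\beta_n}{e_n}\,x^{n+1}.$$
\end{algorithm}

\begin{remark}\label{rem-special}
(i) Suppose that $\sigma_k\le\sigma_{k-1}+2$ for all $k\ge1$, with $\sigma_0:=0$. Then all steps are short, because inductively $e_{k-1}\ge\beta_{k-1}=\sigma_{k-1}+1$. Consequently $E_n=1+4\sum_{k=1}^n\sigma_k$.

(ii) For $\sigma_k=2k$ we get $e_k=\beta_k=2k+1$, $\lambda_k=1$ and $\hat x^n=x^{n+1}$. In terms of $\bv^k:=\tilde\by^k-\sigma_k\bg^k$ the iteration becomes
\begin{align*}
\bz^k&=(2k\id+\bB)^{-1}(\tilde\by^k+2k\bL x^k), & \bv^k&=\tilde\by^k+2k(\bL x^k-\bz^k),\\
x^{k+1}&=(2k\id+A)^{-1}\bL^*(2k\bz^k-\bv^k), & \tilde\by^{k+1}&=\bv^k+2k(\bL x^{k+1}-\bz^k).
\end{align*}
This is the symmetric ADMM, or Peaceman--Rachford method \cite{lm,gabay}, with linearly growing penalties as in \cite{cp,bc,cjra}.
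\end{remark}

\subsection{Convergence analysis}

\begin{theorem}\label{th-up}
In the setting of Problem \ref{pr}, assume that
\begin{equation}\label{H}
\sigma_{k+1}\ge1\quad\mbox{whenever step $k$ is long}.
\end{equation}
This holds in particular for all nondecreasing sequences and for all sequences in $[1,+\infty)$. Then Algorithm \ref{alg} satisfies, for every primal-dual solution and all $n\ge0$,
$$\|\hat x^n-x^*\|\le\frac{\|y^*\|}{e_n}.$$
\end{theorem}

\begin{proof}
Put $\bs^*:=\bL x^*$ and $\by^*:=(y^*,0)$, so that $-\bL^*\by^*\in Ax^*$ and $\by^*\in\bB\bs^*$. We use the errors
$$X^k:=\bs^k-\bs^*,\qquad W^k:=X^k+\by^k-\by^*,$$
and we define $\tilde X^k,\tilde W^k$ in the same way from $\tilde\bs^k,\tilde\by^k$. Let
$$Q_{t,\alpha}(X,W):=\|W\|^2+2\alpha\langle W,X\rangle+t\|X\|^2,\qquad D_k:=Q_{E_k,-\beta_k}(X^k,W^k).$$
Then $D_0=\|W^0-X^0\|^2=\|y^*\|^2$. We show that $(D_k)_{k\ge0}$ is nonincreasing.

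We begin with the subproblem of $A$. Fix $k\ge0$ and let $\bh:=\bL x^{k+1}-\bs^k$. The definition of $x^{k+1}$ says that $-\bL^*(\by^k+(e_k-1)\bh)\in Ax^{k+1}$. Since $\bL(x^{k+1}-x^*)=X^k+\bh$, the strong monotonicity of $A$ gives
$$\langle X^k+\bh,W^k+e_k\bh\rangle\le0.$$
Take any $\alpha>-1$ with $\alpha+\beta_k\ge0$, and put $\lambda:=(\alpha+\beta_k)/(\alpha+e_k)\in[0,1]$. Expanding the squares, we obtain
\begin{align}
&Q_{E_k,\alpha}(X^k+\lambda\bh,W^k+\lambda e_k\bh)-D_k\nonumber\\
&\quad=2(\alpha+\beta_k)\langle W^k,X^k\rangle+2\lambda(\alpha+e_k)\big(\langle W^k+e_kX^k,\bh\rangle+\lambda e_k\|\bh\|^2\big)\nonumber\\
&\quad=2(\alpha+\beta_k)\big(\langle X^k+\bh,W^k+e_k\bh\rangle-(1-\lambda)e_k\|\bh\|^2\big)\le0.\label{stepA}
\end{align}
The value $\alpha=\alpha_{k+1}$ is admissible. Indeed, $\beta_k\ge1$ if $k=0$ or step $k$ is short, while $\alpha_{k+1}\ge0$ by \eqref{H} if step $k$ is long. Therefore
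\begin{equation}\label{stepA2}
Q_{E_k,\alpha_{k+1}}(\tilde X^{k+1},\tilde W^{k+1})\le D_k.
\end{equation}

We turn to the subproblem of $B$. Fix $k\ge1$. From $\tilde\by^k-\sigma_k\bg^k\in\bB\bz^k$ we get
$$\langle\tilde X^k+\bg^k,\tilde W^k-\tilde X^k-\sigma_k\bg^k\rangle\ge0,$$
which is equivalent to
$$\|\tilde W^k-(\sigma_k+1)\tilde X^k-2\sigma_k\bg^k\|\le\|\tilde W^k+(\sigma_k-1)\tilde X^k\|.$$
For short and for long steps, the vector on the left equals $W^k-(\sigma_k+1)X^k$. By \eqref{mu},
\begin{align*}
Q_{E_{k-1},\alpha_k}(\tilde X^k,\tilde W^k)&=\theta_k\|\tilde W^k+(\sigma_k-1)\tilde X^k\|^2+(1-\theta_k)\|\tilde W^k\|^2+\mu_k\|\tilde X^k\|^2,\\
D_k&=\theta_k\|W^k-(\sigma_k+1)X^k\|^2+(1-\theta_k)\|W^k\|^2+\mu_k\|X^k\|^2.
\end{align*}
In a short step $\theta_k=1$ and $X^k=\tilde X^k$. In a long step $\mu_k=0$ and $W^k=\tilde W^k$. In both cases the second line is at most the first, and \eqref{stepA2} yields $D_k\le D_{k-1}$.

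Finally, apply \eqref{stepA} with $k=n$ and $\alpha=0$, so that $\lambda=\beta_n/e_n$. This gives $E_n\|X^n+\lambda\bh\|^2\le D_n\le\|y^*\|^2$. Since $\hat x^n-x^*=\bL^*(X^n+\lambda\bh)$, the estimate follows.
\end{proof}

\section{Optimality among methods with adaptive step sizes and variable metrics}\label{sec3}

We now show that no method can do more with its penalties than Algorithm \ref{alg}. Since the rates in question do not depend on the dimension, it suffices to consider finite dimensional spaces.

\begin{definition}\label{def}
A {\it call of $A$} returns $(M+A)^{-1}w$, where $w\in\HH$ and $M+\id\in\mathcal P(\HH)$. A {\it call of $B$} returns $(M+B)^{-1}w$, where $w\in\GG$ and $M\in\mathcal P(\GG)$. The {\it penalty} of a call is the median eigenvalue of $M$, by which we mean the $\lceil d/2\rceil$-th largest one in dimension $d$.

An {\it $n$-step method} is a deterministic rule which knows the spaces and $L$, selects each call as an arbitrary function of the previous answers, and finally returns an arbitrary function $\hat x$ of the answers. It makes $n\ge1$ calls of $B$ and at most $N$ calls altogether, where $N$ is any number independent of the dimension. It {\it has the rate} $\rho$ if $\|\hat x-x^*\|\le\rho\|y^*\|$ for all finite dimensional instances of Problem \ref{pr} and all their primal-dual solutions.
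\end{definition}

\begin{remark}
The penalty of $M=\sigma\id$ is $\sigma$, and corrections of low rank do not change it. A method with fewer than $n$ calls of $B$ can repeat its last one. An evaluation of $(M+B^{-1})^{-1}$ is equivalent to a call with the metric $M^{-1}$, and likewise for $A$. Thus the definition covers both variable metric schemes of \cite{bc}, applied to \eqref{incl}. Lower bounds for \eqref{incl} hold all the more for the class studied there, which allows a third, Lipschitz continuous operator.
\end{remark}

The next lemma is the source of all our lower bounds. In it, $a_k$ is the squared norm of the part of $x^*$ that is still hidden after $k$ calls of $B$. A call is answered either by enlarging the dual solution or by disclosing a fraction of this hidden part.

\begin{lemma}\label{lem-adv}
Consider an $n$-step method, an integer $d\ge12N$ and a number $a_0=b_0>0$. Suppose that a rule assigns type I or type II to the $k$-th call of $B$, depending only on the penalties $\sigma_1,\dots,\sigma_k$ of the first $k$ such calls, and that it assigns type II only if $\sigma_k>1$. Set
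\begin{equation}\label{ab}
(a_k,b_k):=\begin{cases}(a_{k-1},\ b_{k-1}+4\sigma_ka_{k-1})&\mbox{for type I},\\[3pt] \Big(\big(\frac{\sigma_k-1}{\sigma_k+1}\big)^2a_{k-1},\ b_{k-1}\Big)&\mbox{for type II}.\end{cases}
\end{equation}
Then there is an instance of Problem \ref{pr} with $\HH=\GG=\R^d$, $L=\id$, $A=\id+N_{V^*}$ for a subspace $V^*$, and an operator $B$ whose graph is an affine subspace, which has a primal-dual solution satisfying
$$\|y^*\|^2=b_n\quad\mbox{and}\quad\|\hat x-x^*\|^2\ge a_n.$$
Here $\hat x$ and $\sigma_1,\dots,\sigma_n$ are produced by the method on this instance.
\end{lemma}

\begin{proof}
For $p=(x,y)\in\R^d\times\R^d$ let $q(p):=\langle x,y\rangle$. If $\FF$ is a subspace of $\R^d$, then $q(p+p')=q(p)+q(p')$ for $p\in\FF\times\FF$ and $p'\in\FF^\perp\times\FF^\perp$.

We answer the calls one by one. Throughout we maintain subspaces $V\subseteq\FF\subseteq\R^d$ and $\Lambda\subseteq\FF\times\FF$, and two points $c=(c_x,c_y)$ and $r$ of $\FF\times\FF$. With $(a,b)$ denoting the current value of \eqref{ab}, they satisfy:
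\begin{itemize}
\item[(P1)] $\dim\Lambda=\dim\FF-1$, and $q(p+tr)=at^2$ for all $p\in\Lambda$ and $t\in\R$;
\item[(P2)] $c_x\in V$, $c_x+c_y\in V^\perp$ and $\|c_y\|^2+a=b$;
\item[(P3)] if a call $(M,w)$ of $B$ was answered by $x$, then $(x,w-Mx)\in c+r+\Lambda$;
\item[(P4)] if a call $(M,w)$ of $A$ was answered by $x$, then $x\in V$ and $w-Mx-x\in\FF\cap V^\perp$.
\end{itemize}
Initially $\FF=\R h_0$ with $\|h_0\|^2=a_0$, $V=\{0\}$, $\Lambda=\{0\}$, $c=0$ and $r=(h_0,h_0)$.

For $0\ne v\in\FF^\perp$, the four properties are preserved if we add $\R v$ to $\FF$ and add either $\R(v,0)$ or $\R(0,v)$ to $\Lambda$. To {\it absorb} a vector means to bring it into $\FF$, if necessary, by the first of these two operations.

\smallskip
{\it A call $(M,w)$ of $A$.} As $M+\id$ is positive definite, there is a unique $x\in V$ with $w-Mx-x\in V^\perp$. We answer $x$ and absorb $w-Mx-x$.

\smallskip
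{\it A call $(M,w)$ of $B$ with penalty $\sigma$.} First we absorb $w$. Let $P$ be the orthogonal projection onto $\FF$. The linear map $(x,y)\mapsto P(y+Mx)$ is injective on $\Lambda+\R r$. Indeed, if it vanishes at $(x,y)$, then $q(x,y)+\langle x,Mx\rangle=0$, so $x=0$ by (P1), and then $y=0$. Since $q(r)=a>0$, we have $r\notin\Lambda$, and the map is onto $\FF$. Hence there are $p_0\in\Lambda$ and $t_0\in\R$ such that
\begin{equation}\label{galerkin}
(x',y'):=c+p_0+t_0r\quad\mbox{satisfies}\quad w-y'-Mx'\in\FF^\perp.
\end{equation}

Each call will increase $\dim\FF$ by at most $3$, so at this point $\dim(\FF+M\FF)\le6N-2<d/2$. The spectral subspaces of $M$ for the eigenvalues $\ge\sigma$ and for the eigenvalues $\le\sigma$ have dimension at least $d/2$. Both therefore meet the unit sphere of $(\FF+M\FF)^\perp$, which is connected. By the intermediate value theorem and scaling we find
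\begin{equation}\label{h}
h\in(\FF+M\FF)^\perp\quad\mbox{with}\quad\langle h,Mh\rangle=\sigma\|h\|^2=a.
\end{equation}
Let $g:=(h,-\sigma h)$ and define
$$\begin{array}{llll}
\kappa:=1,&\delta:=(0,-2\sigma h),&V':=V&\mbox{for type I},\\[3pt]
\kappa:=\frac{1-\sigma}{1+\sigma},\quad&\delta:=\frac{2\sigma}{\sigma+1}(h,-h),\quad&V':=V+\R h\quad&\mbox{for type II}.
\end{array}$$
In both cases $g-\delta=\kappa(h,\sigma h)$, and the new value of $a$ is $\kappa^2a>0$. We pass to $V'$ and
$$\FF':=\FF+\R h,\qquad\Lambda':=\Lambda+\R(r-g),\qquad c':=c+\delta,\qquad r':=g-\delta.$$

Property (P1) holds because $r-g\notin\FF\times\FF$ and, for $p\in\Lambda$ and $s,t\in\R$,
$$q\big(p+s(r-g)+tr'\big)=as^2+(t\kappa-s)(t\kappa+s)\,\sigma\|h\|^2=\kappa^2at^2.$$
The two inclusions in (P2) follow from $h\perp\FF$. The quantity $\|c_y\|^2+a$ increases by $4\sigma a$ for type I, and by $4\sigma a/(\sigma+1)^2+\kappa^2a-a=0$ for type II, in agreement with \eqref{ab}. For the earlier calls, (P3) and (P4) persist because
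$$c'+r'+\Lambda'=c+g+\Lambda'\supseteq c+r+\Lambda\quad\mbox{and}\quad\FF'\cap V'^\perp\supseteq\FF\cap V^\perp.$$

It remains to answer the present call. The point
$$(x,y):=(x',y')+(1-t_0)g=c+g+p_0+t_0(r-g)$$
belongs to $c'+r'+\Lambda'$. Consider its defect
$$v:=w-y-Mx=(w-y'-Mx')-(1-t_0)(Mh-\sigma h).$$
By \eqref{galerkin}, \eqref{h} and $w\in\FF$, both brackets containing $M$ are orthogonal to $\FF$ and to $h$. If $v\ne0$, we add $\R v$ to $\FF'$ and $\R(0,v)$ to $\Lambda'$. We answer $x$. Since $w-Mx=y+v$, property (P3) holds for this call too.

\smallskip
{\it The instance.} When the method has returned $\hat x$, we have $\dim\FF\le3N+1$. Choose $f\in\FF^\perp$ with $f\perp\hat x$ and $\|f\|^2=a_n$, and set
$$V^*:=V+\R f,\qquad(x^*,y^*):=c+(f,-f),\qquad\Lambda^*:=\Lambda+\R\big(r-(f,-f)\big).$$
By (P1), $q$ vanishes on $\Lambda^*$. Hence $x+y\mapsto x-y$, for $(x,y)\in\Lambda^*$, is a well-defined linear isometry on a subspace of $\R^d$. Extend it to an orthogonal map $O$, and let $B$ be the operator with the graph
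$$(x^*,y^*)+\big\{\tfrac12(u+Ou,u-Ou):u\in\R^d\big\}.$$
It is monotone, and maximal by Minty's theorem. Its graph contains $(x^*,y^*)+\Lambda^*\supseteq c+r+\Lambda$. Let $A:=\id+N_{V^*}$. By (P3) and (P4), all our answers are the true answers for $A$ and $B$. So on this instance the method makes the same calls and returns $\hat x$.

By (P2) we have $x^*\in V^*$ and $x^*+y^*\in V^{*\perp}$, that is, $-y^*\in Ax^*$. Moreover $y^*\in Bx^*$ and $\|y^*\|^2=\|c_y\|^2+a_n=b_n$. Finally, $f\perp\hat x-c_x$ gives $\|\hat x-x^*\|^2\ge a_n$.
\end{proof}

We come to the main theorem of this section.

\begin{theorem}\label{th-low}
For every $n$-step method and every $d\ge12N$ there is an instance of Problem \ref{pr} in $\R^d$ with a primal-dual solution such that $y^*\ne0$ and
$$\|\hat x-x^*\|\ge\frac{\|y^*\|}{e_n},$$
where $e_n$ is computed from the penalties of the calls of $B$ made on this instance. Consequently:
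\begin{itemize}
\item[(i)] for prescribed penalties satisfying \eqref{H}, the best possible rate is exactly $1/e_n$;
\item[(ii)] if the penalties may be chosen adaptively from a given set, or adaptively with at most $K$ distinct values, then the infimum of the possible rates equals the infimum of $1/e_n$ over the sequences subject to the same restriction.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem-adv} with type I for short steps and type II for long steps. Comparing \eqref{ab} with \eqref{rec2}, we get $b_k=E_ka_k$ by induction. This proves the lower bound. Statements (i) and (ii) follow by combining it with Theorem \ref{th-up} and Lemma \ref{lem-rec}(ii).
\end{proof}

\begin{remark}\label{rem-ext}
The construction in Lemma \ref{lem-adv} yields more, and the following complements apply to every lower bound derived from it.

(i) Since $x^*\perp x^*+y^*$, we have $\|x^*\|\le\|y^*\|$. So the bounds change by at most a factor $2$ if the error is compared with $\|x^*\|+\|y^*\|$.

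(ii) The two operators can exchange roles. The pair $A':=B+\id$, $B':=A-\id$ is an instance with the primal-dual solution $(x^*,-x^*-y^*)$, and $\|x^*+y^*\|\le\|y^*\|$. A call of $A'$ with the metric $M$ is a call of $B$ with the metric $M+\id$. Hence the lower bounds also hold when only the calls of the {\it strongly monotone} operator are counted and restricted, with each penalty increased by $1$.

(iii) Suppose that the calls of $B$ use only metrics $\sigma\id$. Then $A$ may be known to the method. Fix in advance a subspace $V^*$ of dimension $\lfloor d/2\rfloor$. As \eqref{h} now imposes only $h\perp\FF$ and a normalization, we can choose $h\in V^{*\perp}$ for type I, $h\in V^*$ for type II, and $f\in V^*$. This again ensures $x^*\in V^*$ and $x^*+y^*\in V^{*\perp}$.

In this case one can also take $Bx=Sx+\zeta$ with a skew matrix $S$. Indeed, the defect $v$ always vanishes, so each generator added to $\Lambda$ has its first component outside the current $\FF$. Thus $\Lambda^*$ is the graph of a linear map $T$ on a subspace, with $\langle x,Tx\rangle=0$. If $\Pi$ is the orthogonal projection onto this subspace, then $S:=T\Pi-(T\Pi)^*(\id-\Pi)$ is a skew extension of $T$.

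(iv) In the situation of (iii), the bounds hold for the quadratic games
$$\min_{x\in V^*}\max_{x'\in V^*}\ \tfrac12\|x\|^2-\tfrac12\|x'\|^2+\langle x,Sx'\rangle+\langle\zeta,x-x'\rangle,$$
split into $A\times A$ and $(x,x')\mapsto(Sx'+\zeta,Sx+\zeta)$. A primal-dual solution is $((x^*,x^*),(y^*,y^*))$. Taking sums and differences, a resolvent of the second operator amounts to one call of $B$ and one evaluation of $(\sigma\id-S)^{-1}w$. It suffices to answer the latter without changing $a$ and $b$.

Absorb $w$. On $\FF\times\FF$ the form $q$ has signature $(\dim\FF,\dim\FF)$. By (P1) it induces a form of signature $(1,1)$ on the quotient of the $q$-orthogonal complement of $\Lambda$ by $\Lambda$. So there is $r^-\in\FF\times\FF$ with $q(p+tr+sr^-)=at^2-s^2$ for all $p\in\Lambda$. The map $(x,y)\mapsto\sigma x-y$ is injective on $\Lambda+\R r^-$, where $q\le0$, hence it sends some $p+sr^-$ to $w$. Choose $h\perp\FF$ with $\sigma\|h\|^2=1$, add $\R h$ to $\FF$ and $\R(r^-+(h,\sigma h))$ to $\Lambda$, and answer with the first component of $p+s(r^-+(h,\sigma h))$. Properties (P1)--(P4) are preserved, and the answer is correct because the graph of $S$ contains $\Lambda$.
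\end{remark}

\section{Convergence rates under restrictions on the step sizes}\label{sec4}

We now determine how large the penalties have to be and how often they have to change.

\subsection{The size of the penalty parameters}

\begin{theorem}\label{th-size}
(i) Among all $n$-step methods whose calls of $B$ have penalties at most $\bar\sigma$, the best rate is
$$\Big(1+4\sum_{k=1}^n\min\{2k,\bar\sigma\}\Big)^{-1/2}\sim\frac1{2\sqrt{\bar\sigma n}}\qquad(n\to+\infty).$$

(ii) For the penalties $\sigma_k=ak$, the best rate is $(1+2an(n+1))^{-1/2}$ if $0<a\le2$. If $a>2$, it is $\prod_{k=1}^n\frac{ak-1}{ak+1}$, which is of order $n^{-2/a}$.

(iii) For a prescribed sequence satisfying \eqref{H}, the best rate tends to $0$ if and only if $\sum_k\min\{\sigma_k,1/\sigma_k\}=+\infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{th-low} we only need to evaluate $E_n$. In (i), the bound of Lemma \ref{lem-rec}(i) is attained by $\sigma_k=\min\{2k,\bar\sigma\}$, according to Remark \ref{rem-special}(i). The same remark gives (ii) for $a\le2$. For $a>2$ we have $\sigma_k>2k\ge1+e_{k-1}$, so all steps are long. For (iii), put $m_k:=\min\{\sigma_k,1/\sigma_k\}$ and notice that $m_k\le\sigma_k/\max\{1,(\sigma_k-1)^2\}\le4m_k$. Since $E_{k-1}\ge1$, it follows from \eqref{rec} that
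\begin{equation}\label{gain}
4m_k\le E_k-E_{k-1}\le16m_kE_{k-1}.
\end{equation}
Hence $(E_k)_{k\ge0}$ is bounded if and only if $\sum_km_k<+\infty$.
\end{proof}

\begin{remark}
For $A=\partial f$ and $B=\partial g$, the fast dual proximal gradient method \cite{bt} calls $A$ with the metric $0$ and $B$ with the constant penalty $1$, and it satisfies $\|x^n-x^*\|\le2\|y^*\|/(n+1)$. For monotone operators, Theorem \ref{th-size}(i) shows that the best rate with this penalty is exactly $(4n+1)^{-1/2}$. By Remark \ref{rem-ext}(iv) the loss already occurs for quadratic games. Without a bound on the penalties, the best rate is $1/(2n+1)$, in accordance with \cite{cjra}.
\end{remark}

So far the hard instance depends on $n$. This would leave room for an asymptotic estimate $\mathcal O(1/n)$ with a constant depending on the instance. The next theorem excludes it.

\begin{theorem}\label{th-one}
Let $\HH=\GG=\ell^2$, $L=\id$ and $A=\id+N_{V^*}$, where $V^*$ is a closed subspace of infinite dimension and codimension. Consider a deterministic method which knows $A$, evaluates $(\sigma_k\id+B)^{-1}$ with adaptively chosen $\sigma_k\le\bar\sigma$, and returns a point $\hat x^n$ after the $n$-th call, for every $n\ge1$. Let $(\varepsilon_n)_{n\ge0}$ be positive, strictly decreasing and summable. Then there is a maximally monotone $B$, admitting a primal-dual solution, such that
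$$\|\hat x^n-x^*\|^2\ge\varepsilon_n\quad\mbox{for all } n\ge1.$$
\end{theorem}

\begin{proof}
We run the construction of Lemma \ref{lem-adv} indefinitely, in the form of Remark \ref{rem-ext}(iii), with $a_0=\varepsilon_0$. The $n$-th call of the method receives type I. After it we insert a call of our own, of type II, whose penalty $\sigma>1$ satisfies $(\sigma-1)^2/(\sigma+1)^2=\varepsilon_n/\varepsilon_{n-1}$. Then we absorb $\hat x^n$. Denote the resulting objects by $\FF_n,\Lambda_n,c^n,r^n$. At this moment $a=\varepsilon_n$.

The two increments of $c$ at stage $n$ have the form $(0,u_n)$ and $(f_n,-f_n)$, where
$$u_n\in V^{*\perp},\quad\|u_n\|^2\le4\bar\sigma\varepsilon_{n-1},\qquad f_n\in V^*,\quad\|f_n\|^2=\varepsilon_{n-1}-\varepsilon_n.$$
All these vectors are mutually orthogonal, and those of later stages are orthogonal to $\FF_n$. Hence $c^n$ converges to a point $p^*=(x^*,y^*)$ with $-y^*\in Ax^*$, and
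$$p^*-c^n\in\FF_n^\perp\times\FF_n^\perp,\qquad\|x^*-c^n_x\|^2=\varepsilon_n,\qquad q(p^*-c^n)=-\varepsilon_n.$$
By (P1), $q(p-p')=0$ and $q(p-p^*)=\varepsilon_n-\varepsilon_n=0$ for all $p,p'\in c^n+r^n+\Lambda_n$. These affine sets increase with $n$, so their union together with $p^*$ is the graph of a monotone operator. Let $B$ be a maximally monotone extension. It agrees with all our answers, and $y^*\in Bx^*$. Since $\hat x^n-c_x^n\in\FF_n$, we conclude that $\|\hat x^n-x^*\|^2\ge\varepsilon_n$.
\end{proof}

The summability assumption cannot be dropped, because the symmetric ADMM with a constant penalty has square summable errors, as \eqref{pr-desc} below shows.

\subsection{The number of distinct penalty parameters}

Large penalties need not mean many factorizations. If $n$ is known, one could try a single penalty of order $n$. For $n,K\ge1$, let $\rho_{n,K}$ be the infimum of the rates of all $n$-step methods which, on each instance, use at most $K$ distinct penalties in their calls of $B$. These penalties may be chosen adaptively and reused in any order. In particular, all methods with at most $K$ distinct metrics are included.

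For the upper bound we use a method in which {\it both} subproblems share the same $K$ penalties. Given $x\in\HH$, $\sigma>0$ and an integer $m\ge1$, let $\mathcal R(x,\sigma,m)$ be the mean of the points $x^1,\dots,x^m$ generated from $z^0=Lx$ and $y^0=0$ by the symmetric ADMM
\begin{equation}\label{sadmm}
\begin{aligned}
x^j&=(\sigma L^*L+A)^{-1}L^*(\sigma z^{j-1}-y^{j-1}),\qquad& v^j&=y^{j-1}+\sigma(Lx^j-z^{j-1}),\\
z^j&=(\sigma\id+B)^{-1}(v^j+\sigma Lx^j),& y^j&=v^j+\sigma(Lx^j-z^j).
\end{aligned}
\end{equation}
We combine its standard ergodic estimate (compare \cite{dy-reg}) with restarts, a technique that goes back to \cite{nn}. The new element is the tower of exponentials by which the penalties are spaced.

\begin{algorithm}\label{alg-K}
Let $n,K\ge1$ and $x^0\in\HH$. Set $p_1=\lceil\lg^{(K)}n\rceil$, $p_{i+1}=2^{p_i}$ for $i\ge1$, and $\tau_1=\lfloor n/(10p_1)\rfloor$. If $\tau_1=0$, return $x^0$. Otherwise let $I$ be the least $i\ge1$ with $p_{i+1}^2\ge\tau_1$, let $\tau_i=\lceil\tau_1/p_i^2\rceil$ for $2\le i\le I$, and proceed from $x=x^0$ as follows:
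\begin{itemize}
\item[1.] for $i=I,I-1,\dots,1$, replace $x$ by $\mathcal R(x,\tau_i,\tau_i)$, and do this $2p_i+1$ times;
\item[2.] return $\hat x=\mathcal R(x,\tau_1,p_1\tau_1)$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th-K}
For all $n,K\ge1$ we have
\begin{equation}\label{logstar}
\frac{\sqrt{\lg^{(K)}n}}{24\,n}\le\rho_{n,K}\le\frac{43\sqrt{\lg^{(K)}n}}{n}.
\end{equation}
More precisely, the following statements hold.
\begin{itemize}
\item[(i)] For every $n$-step method with at most $K$ distinct penalties and every $R>0$, which the method may know, there is an instance with $\|y^*\|\le R$ and $\|\hat x-x^*\|\ge R\sqrt{\lg^{(K)}n}/(24n)$.
\item[(ii)] In arbitrary Hilbert spaces, Algorithm \ref{alg-K} performs at most $n$ iterations of \eqref{sadmm} with at most $K$ distinct penalties. Its error is at most $43R\sqrt{\lg^{(K)}n}/n$, where $R=\max\{\|y^*\|,\|x^0-x^*\|\}$.
\end{itemize}
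In particular, $\rho_{n,K(n)}=\mathcal O(1/n)$ if and only if $K(n)\ge\log^*n-\mathcal O(1)$.
\end{theorem}

\begin{proof}
(i) We apply Lemma \ref{lem-adv} with $a_0=R^2/(24n)$. Put $u_k:=R^2/(8na_k)$, so that $3=u_0\le u_1\le\dots\le u_n$. We assign type II to the $k$-th call exactly when $\sigma_k>u_{k-1}$. A call of type I increases $b$ by at most $4u_{k-1}a_{k-1}=R^2/(2n)$, hence $\|y^*\|^2=b_n\le R^2$.

A call of type II has $\sigma_k>3$ and $u_k=u_{k-1}(\sigma_k+1)^2/(\sigma_k-1)^2$. The function $\sigma\mapsto\sigma\log_2\frac{\sigma+1}{\sigma-1}$ is decreasing on $(1,+\infty)$ and equals $3$ at $\sigma=3$. For such a call we therefore have
\begin{equation}\label{u}
u_k\le2^{6/\sigma_k}u_{k-1},\qquad u_k<4\sigma_k,\qquad u_k-u_{k-1}\le\frac{4\sigma_k^2}{(\sigma_k-1)^2}\le9.
\end{equation}
In particular $u_n\le12n$. Let $s_1<\dots<s_m$, with $0\le m\le K$, be the penalties occurring in calls of type II. Set $U_0:=3$ and $U_j:=\min\{u_n,4s_j\}$ for $1\le j\le m$. By \eqref{u}, $U_m=u_n$. We claim that
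\begin{equation}\label{U}
u_n\le2^{6n/s_j}\,U_{j-1}\qquad(1\le j\le m).
\end{equation}
This is clear if $U_{j-1}=u_n$. Otherwise let $k$ be the last index with $u_k\le U_{j-1}$. Every later call of type II has a penalty at least $s_j$. For $j=1$ this holds by definition. For $j\ge2$ such a call ends above $U_{j-1}=4s_{j-1}$, and we use the second inequality in \eqref{u}. Now the first inequality in \eqref{u} gives \eqref{U}.

Put $\eta_j:=72n/U_j\ge6$. From \eqref{U}, $U_j\le u_n$ and $s_j\ge U_j/4$ we obtain
$$\eta_{j-1}\le\eta_j\,2^{\eta_j/3}\le2^{\eta_j},$$
since $t\le2^{2t/3}$ for all $t>0$. Thus $\eta_j\ge\lg\eta_{j-1}$. As $\eta_0=24n$, it follows that $\eta_m\ge\lg^{(m)}n\ge\lg^{(K)}n$. Finally,
$$\|\hat x-x^*\|^2\ge a_n=\frac{R^2}{8nu_n}=\frac{R^2\eta_m}{576\,n^2}\ge\frac{R^2\lg^{(K)}n}{576\,n^2}.$$

(ii) In \eqref{sadmm} we have $-L^*v^j\in Ax^j$ and $y^j\in Bz^j$, as well as $v^j-\sigma Lx^j=y^{j-1}-\sigma z^{j-1}$ and $y^j+\sigma z^j=v^j+\sigma Lx^j$. Let $\Delta_j:=\|y^j-y^*-\sigma(z^j-Lx^*)\|^2$. The monotonicity of $B$ and the strong monotonicity of $A$ give
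\begin{align}
\Delta_j&\le\|y^j-y^*+\sigma(z^j-Lx^*)\|^2=\|v^j-y^*+\sigma L(x^j-x^*)\|^2\nonumber\\
&=\Delta_{j-1}+4\sigma\langle v^j-y^*,L(x^j-x^*)\rangle\le\Delta_{j-1}-4\sigma\|x^j-x^*\|^2.\label{pr-desc}
\end{align}
By summation and convexity,
\begin{equation}\label{epoch}
\|\mathcal R(x,\sigma,m)-x^*\|\le\frac{R+\sigma\|x-x^*\|}{2\sqrt{\sigma m}}.
\end{equation}

Suppose that $\tau_1\ge1$. Since $p_{K+1}\ge n\ge\tau_1$, we have $I\le K$. For $2\le i\le I$ we have $p_i^2<\tau_1$, hence $(2p_i+1)\tau_i\le6\tau_1/p_i$. As $\sum_{i\ge2}1/p_i\le1$, the number of iterations is at most $6\tau_1+(3p_1+1)\tau_1\le10p_1\tau_1\le n$.

We claim that the error is at most $2\cdot4^{p_i}R/\tau_i$ before stage $i$ and at most $2R/\tau_i$ after it. By \eqref{epoch}, stage $i$ turns an error $t$ into an error of at most $2^{-2p_i-1}t+R/\tau_i$, so the first bound implies the second. For $i=I$ the first bound holds because $\tau_I\le\tau_1\le p_{I+1}^2=4^{p_I}$. For $i<I$ it follows from the second bound for stage $i+1$, because $\tau_i\le\tau_1\le p_{i+1}^2\tau_{i+1}=4^{p_i}\tau_{i+1}$. This proves the claim. Using \eqref{epoch} once more, together with $\tau_1\ge n/(20p_1)$, we get
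$$\|\hat x-x^*\|\le\frac{3R}{2\tau_1\sqrt{p_1}}\le\frac{30R\sqrt{p_1}}{n}.$$

If $\tau_1=0$, then $n<10p_1$. This forces $p_1\le9$, since otherwise $n>2^{p_1-1}>10p_1$. Hence $n\le30\sqrt{p_1}$, and the same estimate holds for $\hat x=x^0$. As $p_1\le2\lg^{(K)}n$ and $30\sqrt2<43$, statement (ii) follows.

For $x^0=A^{-1}(0)$, strong monotonicity gives $\|x^0-x^*\|\le\|y^*\|$. So (i) and (ii) imply \eqref{logstar}. The last statement holds because $\lg^{(K(n))}n$ is bounded exactly when $\log^*n-K(n)$ is bounded from above.
\end{proof}

For a fixed number of penalties, the exact recursion also yields the sharp constant.

\begin{theorem}\label{th-sharp}
For every fixed $K\ge1$,
$$\rho_{n,K}\sim\frac{\sqrt{\ln^{(K)}(n^2)}}{2n}\qquad(n\to+\infty).$$
Thus $\rho_{n,1}\sim\sqrt{2\ln n}/(2n)$ and $\rho_{n,2}\sim\sqrt{\ln\ln n}/(2n)$.
\end{theorem}

\begin{proof}
We first analyze one block of equal penalties. Let $t=t(m)\ge1$ be such that $\nu:=\ln(m^2/t)\to+\infty$ as $m\to+\infty$, and notice that $\nu\le2\ln m$. We claim that the $m$-fold iterates of $\Phi_\sigma$ satisfy
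\begin{equation}\label{block}
\sup_{\sigma>0}\Phi_\sigma^m(t)\sim\frac{4m^2}{\nu}.
\end{equation}
For fixed $\sigma$, the iteration makes some number $i\ge0$ of long steps, followed by $m-i$ short ones. If $\sigma>1$, each step multiplies the current value by at most $\exp(\omega)$, with equality for long steps, where
$$\omega:=2\ln\frac{\sigma+1}{\sigma-1}\in\Big[\frac4\sigma,\frac4{\sigma-1}\Big].$$

Take $\sigma=2m/\nu$, which lies in $(1,m)$ for large $m$. Long steps start only from values below $m^2$, so $(i-1)\omega\le\nu$ and $i\le1+m/2$. Hence $\Phi_\sigma^m(t)\ge4\sigma(m/2-1)\sim4m^2/\nu$.

Conversely, let $\sigma=\sigma(m)$ be such that $t':=\Phi_\sigma^m(t)\ge m^2/\nu$. Then $t=o(t')$, and $t'\le t+4\sigma m$ gives $\sigma\ge(1-o(1))m/(4\nu)\to+\infty$. On the other hand, $m\omega\ge\ln(t'/t)\ge\nu-\ln\nu$ gives $\sigma\le(4+o(1))m/\nu$. The value reached after the long steps is
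$$t\exp(i\omega)\le\max\{t,(\sigma+1)^2\}=o(t').$$
So a short step follows, which means that $t\exp(i\omega)\ge(\sigma-1)^2$. Therefore $i\omega\ge\nu-\mathcal O(\ln\nu)$, and $\sigma\le(4+o(1))i/\nu$. We conclude that
$$(1-o(1))\,t'=4\sigma(m-i)\le(16+o(1))\frac{i(m-i)}{\nu}\le(4+o(1))\frac{m^2}{\nu}.$$
This proves \eqref{block}.

Let $T_K(n)$ be the supremum of $E_n$ over the sequences with at most $K$ values, and let $T_0(n):=1$. By Theorem \ref{th-low}(ii), $\rho_{n,K}=T_K(n)^{-1/2}$. By Lemma \ref{lem-rec}(ii) it suffices to consider nondecreasing sequences. Splitting off, respectively appending, a last constant block, we get for $1\le m<n$
$$\sup_{\sigma>0}\Phi_\sigma^m\big(T_{K-1}(n-m)\big)\le T_K(n)\le\sup_{\sigma>0}\Phi_\sigma^n\big(T_{K-1}(n)\big).$$
We prove $T_K(n)\sim4n^2/\ln^{(K)}(n^2)$ by induction on $K$. Fix $\varepsilon\in(0,1)$ and take $m=n-\lceil\varepsilon n\rceil$. Both $\ln(n^2/T_{K-1}(n))$ and $\ln(m^2/T_{K-1}(n-m))$ are asymptotic to $\ln^{(K)}(n^2)$. This is immediate for $K=1$ and follows from the induction hypothesis for $K\ge2$. By \eqref{block}, all limit points of $T_K(n)\ln^{(K)}(n^2)/(4n^2)$ lie in $[(1-\varepsilon)^2,1]$. Letting $\varepsilon\to0$ completes the proof.
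\end{proof}

\begin{remark}
(i) The upper bound in Theorem \ref{th-K} uses the knowledge of $n$. A prescribed sequence of penalties that is to give the rate $\mathcal O(1/n)$ at {\it every} $n$ must take $\Omega(\log n)$ values among its first $n$ terms. Indeed, suppose that $e_m\ge\varepsilon m$ for all $m$. For $m\ge2/\varepsilon$, some $k\le m$ has $E_k-E_{k-1}\ge\varepsilon^2m/2$. By Lemma \ref{lem-rec}(i) and \eqref{gain}, this increment is at most $\min\{4\sigma_k,64m^2/\sigma_k\}$. So each interval $[\varepsilon^2m/8,\,128m/\varepsilon^2]$ with $2/\varepsilon\le m\le n$ contains one of $\sigma_1,\dots,\sigma_n$. Conversely, for $\sigma_k=2^{\lfloor\log_2k\rfloor}$ an induction shows that all steps are short and $E_n\ge1+n(n+1)$. Algorithm \ref{alg} then has the rate $1/n$ at every $n$, with $1+\lfloor\log_2n\rfloor$ distinct penalties for $B$.

(ii) By Remark \ref{rem-ext}(ii), the lower bound in \eqref{logstar} also applies when only the number of distinct subproblem operators $(\sigma L^*L+A)^{-1}$ is restricted. By Theorem \ref{th-K}(ii), restricting both subproblems at once costs only a constant factor, provided that a starting point within distance $\mathcal O(\|y^*\|)$ of $x^*$ is given.

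(iii) Our lower bounds concern deterministic methods, in a dimension at least proportional to the number of calls. We do not know whether randomly chosen penalties can improve on \eqref{logstar} in expectation.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bauschke} H.H. Bauschke, P.L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

\bibitem{bt} A. Beck, M. Teboulle, {\it A fast dual proximal gradient algorithm for convex minimization and applications}, Oper. Res. Lett. 42, 2014.

\bibitem{bc} R.I. Bo\c t, E.R. Csetnek, {\it ADMM for monotone operators: convergence analysis and rates}, arXiv:1705.01913, 2017.

\bibitem{bchh} R.I. Bo\c t, E.R. Csetnek, A. Heinrich, C. Hendrich, {\it On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems}, Math. Program. 150, 2015.

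\bibitem{bn} R.I. Bo\c t, D.-K. Nguyen, {\it Fast Krasnosel'ski\u{\i}--Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$}, SIAM J. Numer. Anal. 61, 2023.

\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein, {\it Distributed optimization and statistical learning via the alternating direction method of multipliers}, Found. Trends Mach. Learn. 3, 2011.

\bibitem{brt} L. Brice\~no-Arias, F. Rold\'an, A. Taylor, {\it Douglas--Rachford algorithm with relaxed resolvents}, arXiv:2611.21377, 2026.

\bibitem{cp} A. Chambolle, T. Pock, {\it A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision 40, 2011.

\bibitem{cjra} G.M. Chari, U. Jang, E.K. Ryu, B. A\c c\i kme\c se, {\it Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions}, preprint, 2026.

\bibitem{dy-reg} D. Davis, W. Yin, {\it Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions}, Math. Oper. Res. 42, 2017.

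\bibitem{dy-three} D. Davis, W. Yin, {\it A three-operator splitting scheme and its optimization applications}, Set-Valued Var. Anal. 25, 2017.

\bibitem{gabay} D. Gabay, {\it Applications of the method of multipliers to variational inequalities}, in M. Fortin, R. Glowinski (eds.), Augmented Lagrangian Methods, North-Holland, 1983.

\bibitem{gosb} T. Goldstein, B. O'Donoghue, S. Setzer, R. Baraniuk, {\it Fast alternating direction optimization methods}, SIAM J. Imaging Sci. 7, 2014.

\bibitem{jsy} Z. Jia, Y. Shehu, Y. Yao, {\it Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding}, arXiv:2607.24643, 2026.

\bibitem{kim} D. Kim, {\it Accelerated proximal point method for maximally monotone operators}, Math. Program. 190, 2021.

\bibitem{lieder} F. Lieder, {\it On the convergence rate of the Halpern-iteration}, Optim. Lett. 15, 2021.

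\bibitem{lm} P.-L. Lions, B. Mercier, {\it Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal. 16, 1979.

\bibitem{nn} A.S. Nemirovskii, Yu.E. Nesterov, {\it Optimal methods of smooth convex minimization}, USSR Comput. Math. Math. Phys. 25, 1985.

\bibitem{nem} A.S. Nemirovsky, {\it Information-based complexity of linear operator equations}, J. Complexity 8, 1992.

\bibitem{ov} D. O'Connor, L. Vandenberghe, {\it On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting}, Math. Program. 179, 2020.

\bibitem{ox} Y. Ouyang, Y. Xu, {\it Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Math. Program. 185, 2021.

\bibitem{pr} J. Park, E.K. Ryu, {\it Exact optimal accelerated complexity for fixed-point iterations}, International Conference on Machine Learning, 2022.

\bibitem{rtbg} E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, {\it Operator splitting performance estimation: tight contraction factors and optimal parameter selection}, SIAM J. Optim. 30, 2020.

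\bibitem{osqp} B. Stellato, G. Banjac, P. Goulart, A. Bemporad, S. Boyd, {\it OSQP: an operator splitting solver for quadratic programs}, Math. Program. Comput. 12, 2020.

\bibitem{syzz} D. Sun, Y. Yuan, G. Zhang, X. Zhao, {\it Accelerating preconditioned ADMM via degenerate proximal point mappings}, SIAM J. Optim. 35, 2025.

\bibitem{ws} B. Woodworth, N. Srebro, {\it Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems 29, 2016.

\end{thebibliography}

\end{document}
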